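# Learning Without Exploring in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an average-reward learner can reach optimal performance with no exploration mechanism: no random actions, no bonuses, and no optimistic initial values. The learner is Differential Q-learning (Wan, Naik, and Sutton 2021), acting greedily on every step, with a reward-rate step size that is roughly the square of its action-value step size. We prove that 1) from all initial values it almost surely earns the optimal reward rate in every communicating MDP whose suboptimal behaviors have noisy returns, 2) if the rewards have bounded densities, its regret is almost surely $O(\sqrt T\log^6T)$, and 3) the noise condition is necessary, and in MDPs without self-transitions our step-size threshold is sharp. Without discounting, the common level of the action values is only weakly anchored, and the environment's noise eventually carries it below the value of any neglected action. Discounted Q-learning has no such property. Our guarantees are asymptotic.

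## 1 Average-Reward Learning and Exploration

An agent in a continuing Markov decision process (MDP) has one stream of experience and is judged by its *reward rate*, the long-run reward per step. It faces an *estimation* problem, which is to evaluate the actions it tries, and an *exploration* problem, which is to try the right ones. The two are normally solved by separate mechanisms. We call an agent *greedy* if it always takes an action of highest estimated value.

For the estimation problem there is a mature theory. Abounadi, Bertsekas, and Borkar (2001) proved the convergence of RVI Q-learning. Wan, Naik, and Sutton (2021) introduced *Differential Q-learning*, which learns the reward rate from the temporal-difference (TD) error and needs no reference state. Later work covers weakly communicating MDPs (Wan, Yu, & Sutton 2024), multichain MDPs (Yu & Heidt 2026), and prediction with a single global step size (Blaser et al. 2026, Antrobius & Zhang 2026). Like the theorem of Watkins and Dayan (1992), these results take sufficient exploration as a hypothesis. Wan, Yu, and Sutton list data generation and online performance as an open challenge for this family of algorithms.

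The exploration problem is solved by adding something to the learner. It may be random actions (Singh et al. 2000), very high initial values (Even-Dar & Mansour 2001), or confidence bounds (Jaksch et al. 2010, Wei et al. 2020, Zhang & Xie 2023). The reason is that a greedy agent that underestimates an action stops taking it and never finds its mistake. Slivkins, Xu, and Zuo (2025) proved that, within a finite model class, greedy play on a fitted model can fail unless the problem has a special identifiability property. Known successes rely on structure such as diverse contexts (Kannan et al. 2018).

The earlier work closest to ours treats the reward-rate estimate as an *aspiration level*. Gilboa and Schmeidler (1996) proved optimality in bandits for a rule that ranks arms by cumulative payoff in excess of an aspiration, provided that the aspiration is deliberately raised infinitely often. Ok and Tadepalli (1996) showed empirically that a greedy average-reward learner explores if its reward-rate estimate is kept high. Yang et al. (2016) fixed the estimate using prior knowledge, and Wan et al. (2021) showed that their proof fails in stochastic MDPs. Jafarnia-Jahromi et al. (2020) studied a greedy learner that is supplied with an accurate estimate of the optimal rate. In each case the aspiration is made high enough from outside.

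Our first contribution is to show that no such help is needed. If the reward-rate estimate is learned slowly enough, greedy Differential Q-learning earns the optimal reward rate almost surely. This holds even if the initial values are arbitrarily pessimistic about every optimal action. To our knowledge, it is the first such guarantee in general MDPs for a Q-learning algorithm with no exploration mechanism.

Our second contribution is an almost-sure regret bound of order $\sqrt T$, up to logarithms, when the rewards have bounded densities.

Our final contribution is a converse. Noise is necessary, and so is the slow learning of the reward rate. With the constant step-size ratio of the original algorithm, the greedy agent can be trapped forever.

## 2 Greedy Learning for Control

The MDP has a finite state set $\mathcal S$ and a finite action set $\mathcal A$. At time $t$ the agent takes action $A_t$ in state $S_t$, and the reward and next state $(R_{t+1},S_{t+1})$ are drawn from $p(\cdot\mid S_t,A_t)$. Rewards lie in $[0,1]$; any bounded range can be rescaled to this one. We write $r(s,a)$ for the mean reward and $P\psi(s,a)\doteq\sum_{s'}p(s'\mid s,a)\psi(s')$. The MDP has *self-transitions* if $p(s\mid s,a)>0$ for some pair.

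**Communicating Assumption**: Each state can be reached from each other state under some policy.

The optimal reward rate $r^*$ is then the same from all states, and there is a function $h$ such that (Puterman 1994)
$$r^*+h(s)=\max_a\big[r(s,a)+Ph(s,a)\big]\quad\text{for all }s.\tag{1}$$

A *loop* is a set of pairs $L=\{(s,\pi(s)):s\in\mathcal C\}$, where $\mathcal C$ is a recurrent class of a deterministic stationary policy $\pi$. Its reward rate $r(L)$ is at most $r^*$. The loop is *noiseless* if there is a function $\psi$ such that the reward and next state from each $(s,a)\in L$ satisfy $R=r(L)+\psi(s)-\psi(S')$ almost surely. Otherwise it is *noisy*. The total reward on a noiseless loop is deterministic up to a bounded term. One transition with a random reward makes a loop noisy, and random transitions can also do so.

**Noise Assumption**: Every loop with $r(L)<r^*$ is noisy.

*Greedy Differential Q-learning* starts from any table $Q_0$ and any scalar $\bar R_0$. It takes $A_t\in\arg\max_aQ_t(S_t,a)$, breaking ties in any way, and computes
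$$\delta_t\doteq R_{t+1}-\bar R_t+\max_aQ_t(S_{t+1},a)-Q_t(S_t,A_t),\tag{2}$$
$$Q_{t+1}(S_t,A_t)\doteq Q_t(S_t,A_t)+\alpha_t\delta_t,\qquad \bar R_{t+1}\doteq\bar R_t+\eta_t\alpha_t\delta_t.\tag{3}$$
The other entries are unchanged. These are the updates of Wan et al. (2021), except that their constant $\eta$ may now decrease. We write $\beta_t\doteq\eta_t\alpha_t$ and $c_t\doteq1/\eta_t$.

**Step-Size Assumption**: The deterministic sequences $1/\alpha_t\ge1$ and $c_t>0$ are nondecreasing and concave, $\alpha_t\log t\to0$, and $\beta_t\ge t^{-\lambda}$ for some $\lambda<1/2$ and all large $t$.

The behavior of the agent is decided by its *reach*,
$$W_t\doteq\sqrt{\alpha_t\log t/\eta_t}.\tag{4}$$

**Theorem 1.** *Suppose that 1) the three assumptions above hold, 2) $W_t$ is eventually nondecreasing and tends to infinity, and 3) either the MDP has no self-transitions or*
$$\sum_{u<t}\alpha_u(c_{u+1}-c_u)=o(W_t).\tag{5}$$
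*Then for all $Q_0$, $\bar R_0$, and $S_0$, greedy Differential Q-learning satisfies, almost surely,*
$$\bar R_t\to r^*\qquad\text{and}\qquad\frac1T\sum_{t=1}^TR_t\to r^*.$$
*If all loops are noisy, then almost surely every state–action pair is taken infinitely often.*

One schedule serves for every MDP. If $\alpha_t=\eta_t=1/\log^2(t+3)$, then $W_t=\sqrt{\log t}$ and the sum in (5) is $O(\log\log t)$.

*Proof.* (Sketch; the complete proof is in Appendix B.) Let $\Sigma_t\doteq\sum_{s,a}Q_t(s,a)$ and $\tilde R_t\doteq\bar R_t-\eta_t\Sigma_t$. Wan et al. observed that $\tilde R_t$ is constant when $\eta_t$ is. In general, (3) gives
$$\tilde R_{t+1}-\tilde R_t=(\eta_t-\eta_{t+1})\Sigma_{t+1},\qquad c_{t+1}\tilde R_{t+1}-c_t\tilde R_t=(c_{t+1}-c_t)\bar R_{t+1}.\tag{6}$$
Thus $\tilde R_t$ is a long-term average of $\bar R_t$, and $\Sigma_t=c_t(\bar R_t-\tilde R_t)$. The largest fluctuations of $\bar R_t$ have size $\sqrt{\beta_t\log t}$. They vanish, but the table magnifies them to size $W_t$, which grows.

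First, we show that an action value can be large only while the agent is circulating in a single loop. A greedy agent cannot leave a large value behind in a state that it has stopped visiting. This also gives stability.

Second, the values of the optimal actions can reach a new low only when $\bar R_t$ is at least about $r^*$. Together with the first step, this shows that $\bar R_t\to r^*$ whenever the table is unbounded below.

Third, if the table is bounded below, then $\bar R_t$ converges to the rate of a loop. If all loops of that rate were noisy, an unlucky run of rewards would eventually break the lower bound. The main difficulty is to exclude an agent whose performance keeps improving just fast enough to hold its values up. So some loop of that rate is noiseless, and the rate is $r^*$. ∎

**Remark**: The analogous statement for discounted Q-learning is false for all discount factors and all step sizes in $[0,1]$. Start in a suboptimal loop, with value $0$ on the loop and $-1$ elsewhere. The values on the loop never become negative, so the agent never leaves.

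**Remark**: The two limits in Theorem 1 use communication only through (1), so they hold in weakly communicating MDPs as well. We do not claim that $Q_t$ converges. Its level must keep moving, although $|Q_t|=O(c_t)$.

## 3 Regret of Greedy Learning

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that the reward has a bounded density given each transition $(s,a,s')$. Then, almost surely,*
$$Tr^*-\sum_{t=1}^TR_t=O\big(\sqrt T\,\beta_T^{-3/2}\big),$$
*with a constant that depends on the sample path. For $\alpha_t=\eta_t=1/\log^2(t+3)$, this is $O(\sqrt T\log^6T)$.*

*Proof.* (Sketch; see Appendix B.6.) The greedy action at a state changes only when its value falls to or below that of another action. Each such fall permanently lowers the sum of the non-greedy values, and the density makes very shallow falls rare. This bounds the number of policy changes. Between changes, a suboptimal loop lasts only $O(1/\beta_T)$ steps. ∎

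The exponent $1/2$ cannot be improved, because the total reward of an optimal policy itself fluctuates on this scale. The density condition implies the Noise Assumption. An agent in any communicating MDP, even a deterministic one, can meet it by adding independent zero-mean uniform noise to the rewards it observes.

## 4 When Greedy Learning Fails

**Theorem 3.** *Let $L$ be a loop.*

*(a) If $L$ is noiseless, then for any step sizes there is an initialization from which the agent almost surely follows $L$ forever.*

*(b) Suppose that the Step-Size Assumption holds, $W_t$ is bounded, and $L$ has no self-transitions. Then for each $\epsilon>0$ there is an initialization from which the agent follows $L$ forever with probability at least $1-\epsilon$.*

The proof is in Appendix B.7. Part (b) covers every constant $\eta$.

For example, let $\alpha_t=(t+1)^{-\kappa}$ and $\eta_t=(t+1)^{-\mu}$, with $\kappa>0$, $\mu\ge0$, and $\kappa+\mu<1/2$. Take a communicating MDP that has a suboptimal loop and no self-transitions. By Theorems 1 and 3, the agent almost surely earns $r^*$ from every initialization *if and only if* the Noise Assumption holds and $\mu\ge\kappa$. The boundary is $\beta_t=\alpha_t^2$.

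## 5 Discussion and Future Work

We have shown that the usual argument against greedy action selection does not apply to average-reward learning. That argument supposes that the value of the action being taken settles near a fixed number. A differential value has no such number, and if the reward rate is learned slowly, the value eventually falls below every abandoned estimate. This is a qualitative difference between the average-reward and discounted algorithms.

The main limitation is that our results are asymptotic. Heuristically, each improvement of the policy lifts the values by about $c_t$, and the next improvement waits until the reach has grown that large. These waits can be extremely long, so we do not propose the algorithm as a substitute for methods with finite-time guarantees. It is open whether some greedy learner without optimism needs only polynomial time.

We have also not shown that (5) is necessary. It controls a bias of order $\alpha_t$ that self-transitions introduce into $\bar R_t$. Constant $\alpha$ and function approximation are other directions for future work.

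## A Algorithm Pseudocode

```
Algorithm 1: Greedy Differential Q-learning
Initialize Q(s,a) and Rbar arbitrarily; observe S
for t = 0, 1, 2, ...
    alpha <- 1 / log(t+3)^2
    A <- any action maximizing Q(S, .)
    take A, observe R and S'
    delta <- R - Rbar + max_a Q(S',a) - Q(S,A)
    Q(S,A) <- Q(S,A) + alpha * delta
    Rbar <- Rbar + alpha^2 * delta
    S <- S'
```

## B Convergence Proofs

We use the following notation.

- $n\doteq|\mathcal S||\mathcal A|$, $V_t(s)\doteq\max_aQ_t(s,a)$, and $Y_t\doteq V_t(S_t)=Q_t(S_t,A_t)$.
- $\chi=1$ if the MDP has self-transitions, and $\chi=0$ otherwise.
- $N_U(u,v)$ counts the times $t\in[u,v)$ with $(S_t,A_t)\in U$. The agent *follows* $L$ at time $t$ if $(S_t,A_t)\in L$.
- *Late* means after a finite time that may depend on the sample path.
- $C$ is a constant that may change from line to line. It is deterministic up to the end of the proof of Lemma B.3, and in Lemma B.6. Elsewhere it may depend on the path.

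We also use four elementary facts.

1. If $y_t$ is $1/\alpha_t$ or $c_t$, then $y_t=O(t^\lambda)$, and concavity gives $y_{t+1}-y_t\le y_t/t$ and $y_{kt}\le ky_t$.
2. (Abel's inequality.) If $w_t\ge0$ is nonincreasing and all partial sums of $x_u,x_{u+1},\dots,x_{v-1}$ are at most $b\ge0$, then $\sum_{t=u}^{v-1}w_tx_t\le w_ub$.
3. Subtracting a constant from $Q_0$ changes no action and no TD error, so we assume $Q_0\le0$. Only greedy entries are updated. Hence each state has *at most one action of positive value*, and the agent takes that action for as long as its value stays positive.
4. Since $V_t(S_{t+1})=Y_{t+1}$ unless $S_{t+1}=S_t$, in which case $\delta_t=R_{t+1}-\bar R_t$,
$$\delta_t=R_{t+1}-\bar R_t+Y_{t+1}-Y_t+\varepsilon_t,\qquad|\varepsilon_t|\le\chi\alpha_t|R_{t+1}-\bar R_t|.\tag{B.1}$$

Sections B.1 and B.2 use only the Step-Size Assumption.

### B.1 Typical Sample Paths

Consider functions $f(s,a,r,s')=kr+\phi(s,a,s')$, with $k$ constant. Write $f_t\doteq f(S_t,A_t,R_{t+1},S_{t+1})$, and let $\bar f(s,a)$ be the conditional mean of $f$.

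**Lemma B.1.** *Almost surely there is a time $T_0$ such that the following hold for all $f$, all sets of pairs $U$, all $T_0\le u<v$, and all $\epsilon\in[1/u,1]$.*

*(a) With $C$ depending only on $f$ and the MDP,*
$$\Big|\sum_{t\in[u,v):\,(S_t,A_t)\in U}\big(f_t-\bar f(S_t,A_t)\big)\Big|\le\epsilon N_U(u,v)+\frac{C\log u}{\epsilon}.\tag{B.2}$$

*(b) Suppose that the stationary mean of $\bar f$ is at most $g$ on every loop contained in $U$. Then some $\psi:\mathcal S\to\mathbb R$ satisfies $\bar f+P\psi-\psi\le g$ on $U$, and, with $C$ depending also on $g$,*
$$\sum_{t=u}^{v-1}(f_t-g)\le\epsilon(v-u)+\frac{C\log u}{\epsilon}+CN_{U^c}(u,v).\tag{B.3}$$

Applying (b) to $-f$ gives the reverse inequality, which we also cite as (B.3).

*Proof.* (a) First let $U$ be one pair, and let $f$ be the reward or the indicator of a next state. Call the sum $Z_v$. By Hoeffding's lemma, $\exp(\pm8\epsilon Z_v-8\epsilon^2N_U(u,v))$ is a supermartingale in $v$. So the probability that $|Z_v|$ ever exceeds $\epsilon N_U(u,v)+\epsilon^{-1}\log(u/\epsilon)$ is at most $2(\epsilon/u)^8$. This is summable over $u\ge2$ and $\epsilon\in\{1,\frac12,\frac14,\dots\}$, so the Borel–Cantelli lemma gives $T_0$. The general case follows by taking linear combinations and rescaling $\epsilon$.

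(b) By Farkas' lemma, $\psi$ exists if $\sum\mu(\bar f-g)\le0$ for every $\mu\ge0$ on $U$ that satisfies $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s'\mid s,a)$ for all $s'$. The states charged by a nonzero such $\mu$ are closed under the pairs it charges, so its support contains a loop. Subtract the largest possible multiple of that loop's stationary distribution, and repeat. This writes $\mu$ as a nonnegative combination of stationary distributions of loops in $U$, so $\psi$ exists. Now apply (a), over all pairs, to $f+\psi(s')-\psi(s)$ and telescope. ∎

From now on we work on a path on which Lemma B.1 holds.

### B.2 Stability

The *span* of a vector is its maximum minus its minimum.

**Lemma B.2.** *There is a deterministic $K_1$ such that the following holds for all late $u$ and all $M>0$. Suppose that throughout $[u,v)$ the agent follows a loop $L$, all pairs of $L$ are greedy, and $|R_{t+1}-\bar R_t|\le M$. Then the span of $Q_v$ on $L$ exceeds that of $Q_u$ by at most $K_1M$.*

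*Proof.* Let $d>0$ be the least stationary frequency of a possible transition $s\to s'$ of any loop, and let $D=4/d$. Cut $[u,v)$ into consecutive stretches with $\sum\alpha_t\in[D,D+1]$ and a remainder. Apply (B.3) with $\epsilon=d/2$ to the indicator of a transition, and then Abel's inequality. Since $\alpha_t\log t\to0$, each possible transition of $L$ receives total step size at least $2-o(1)\ge1$ in each stretch.

Each update multiplies the vector of values on $L$ by a stochastic matrix and then changes one entry by at most $\alpha_tM$. The matrix has diagonal entries at least $1-\alpha_t\ge e^{-2\alpha_t}$, and its $(S_t,S_{t+1})$ entry is at least $\alpha_t$. In the product over a stretch, the diagonal entries and the entries of possible transitions are therefore at least $e^{-2(D+1)}$. In the product over $n$ stretches, all entries are at least $k\doteq e^{-2n(D+1)}$.

So $n$ stretches multiply the span by at most $1-k$ and add at most $n(D+1)M$. Take $K_1=2n(D+1)/k$. ∎

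The next lemma is the main structural fact about greedy behavior.

**Lemma B.3.** *There is a finite $K_0>0$, depending on the path, such that:*

*(a) $|\bar R_t|\le K_0$ and $|Q_t(s,a)|\le K_0c_t$ for all $t,s,a$.*

*(b) If $u<v$ and $\max Q_t>K_0$ for all $t\in(u,v]$, then there is one loop $L$ such that, at all $t\in[u,v]$, the agent follows $L$ and $Q_t>0$ on $L$.*

*Proof.* Fix a late time $T_1$. How late it must be will not depend on the next choice. Take $M\ge8$ with $M\ge\max|Q_{T_1}|$ and $M\ge2\max_{t\le T_1}|\bar R_t|$. Let $T_M\le\infty$ be the first time at which $|\bar R_t|>M-1$. Before $T_M$ we have $|R_{t+1}-\bar R_t|\le M$. We work on $[T_1,T_M]$, and in Steps 1 and 2 we measure values in units of $M$.

*Step 1: excursions.* Let $\tau$ bound the expected time for any deterministic policy to leave any set of states that contains none of its recurrent classes. Define
$$G\doteq4\tau+4,\quad z\doteq nG+K_1+1,\quad z_k\doteq z+(n+1-k)G,\quad b_k\doteq z_1+\dots+z_k.$$
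If no excursion is in progress, an *excursion* starts whenever $S_t$ lies on a loop $L$ with $Q_t\ge z$ on $L$. It ends when some value on $L$ is first nonpositive. Until then the agent follows $L$, by Fact 3. A time is *ordinary* unless it lies strictly between the start and the end of an excursion.

We claim that at all ordinary times
$$V_t(B)\doteq\sum_{s\in B}V_t(s)\le b_{|B|}\qquad\text{for all }B\subseteq\mathcal S.\tag{B.4}$$
Suppose that (B.4) holds when an excursion starts. The span on $L$ is then at most $z_1-z=nG$. By Lemma B.2, all values on $L$ are below $z$ when it ends. So a completed excursion lowers $V$ on $L$ and leaves it unchanged elsewhere.

*Step 2: proof of (B.4).* At $T_1$ the inequality holds with slack more than $2$ for every nonempty $B$. Suppose that it first fails at the ordinary time $v$, for a set $B$ of size $k$. By Step 1, $v$ is not the end of an excursion. Let $u$ be the earliest ordinary time such that $V_t(B)\ge b_k-2$ at all ordinary times in $[u,v]$.

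Excursions do not raise $V$, so the level $b_k-2$ was crossed by one update, made at time $u-1$ in a state of $B$. The other states of $B$ sum to at most $b_{k-1}$, so the new value is at least $z_k-2>0$. The target of the update is at most $z_1+1$. The increase was therefore at most $(z_1+1)\alpha_{u-1}/(1-\alpha_{u-1})\le1$. Thus $V_u(B)\le b_k-1$ and $u<v$.

At ordinary times in $[u,v)$, apply (B.4) to $B$ with one state removed or added. This gives
$$V_t\ge z_k-2>z\ \text{ on }B,\qquad V_t\le z_k-G+2\ \text{ off }B.\tag{B.5}$$
No excursion within $[u,v]$ involves a state of $B$, since it would leave that state below $z$. Hence during $[u,v)$ the states of $B$ are visited only at ordinary times, and they keep fixed greedy actions $\pi$. Moreover, the agent is never in a recurrent class of $\pi$ contained in $B$, because that would start an excursion. Let $B'$ be $B$ with those classes removed.

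Fix $v'\le v$. Let $m$ count the steps in $[u,v')$ taken from $B$, and let $J$ count those that leave $B$. Let $\phi(s)\le\tau$ be the expected exit time from $B'$ under $\pi$, with $\phi=0$ off $B'$. The function $\phi(s)-\phi(s')$ has conditional mean $1$ on $B'$ and sums to at most $\tau$ over each stay in $B$. So (B.2) with $\epsilon=\frac12$ gives
$$m\le2\tau(J+1)+C\log u.$$

Now sum (B.1) over these $m$ steps. By (B.5), the $Y$ terms of each completed stay sum to at most $4-G=-4\tau$. Those of an unfinished stay sum to at most $z_1+1$. The TD errors therefore sum to at most
$$2m-4\tau J+z_1+1\le C\log u.$$
Each of these steps changes $V(B)$ by exactly $\alpha_t\delta_t$, because the updated value stays positive. By Abel's inequality, $V_v(B)\le V_u(B)+C\alpha_u\log u\le b_k$. This contradiction proves (B.4).

*Step 3: $T_M=\infty$.* Return to the original units. Summing $\Sigma_{t+1}-\Sigma_t=c_t(\bar R_{t+1}-\bar R_t)$ by parts gives $|\Sigma_t|\le Cc_tM$ for $t<T_M$. At ordinary times $Q_t\le z_1M$, so $\min Q_t\ge-Cc_tM$. This lower bound persists inside excursions, where the changing entries are positive. With the bound on $\Sigma_t$, it gives $|Q_t|\le Cc_tM$. One further step extends this to $t=T_M$.

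Multiply (B.1) by $\beta_t$ and sum the $Y$ terms by parts. Use $|\beta_tY_t|\le C\alpha_tM$, $\beta_t-\beta_{t+1}\le2\beta_t/t$, and $c_t/t\le\alpha_t$ for large $t$. For $T_1\le u<v\le T_M$ we obtain, with deterministic constants,
$$\bar R_v-\bar R_u=\sum_{t=u}^{v-1}\beta_t\big(R_{t+1}-\bar R_t+O(\alpha_tM)\big)+O(\alpha_uM).\tag{B.6}$$
Suppose that $\bar R_{T_M}>M-1$, and let $u$ be the last earlier time with $\bar R_u\le M/2$. All terms of the sum after the first are negative. Hence $\bar R_{T_M}\le M/2+O(\alpha_uM)<M-1$, a contradiction. The case $\bar R_{T_M}<1-M$ is symmetric.

This proves (a). For (b), take $K_0$ larger than $z_1M$ and than all values up to time $T_1$. Then $(u,v]$ contains no ordinary time, so it lies inside one excursion. ∎

By (B.6), $\bar R_{t+1}-\bar R_t=O(\alpha_t)$. Define $X_t\doteq\Sigma_t/\alpha_t-Y_t$. From (B.1), Fact 1, and Lemma B.3(a),
$$X_{t+1}-X_t=R_{t+1}-\bar R_t+O(\chi\alpha_t+t^{\lambda-1}),\qquad X_t=O(1/\beta_t).\tag{B.7}$$

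**Lemma B.4.** *(a) If $\sum_t\alpha_t\mathbf 1\{(S_t,A_t)\notin U\}<\infty$ and every loop in $U$ has rate at most $g$, then $\limsup\bar R_t\le g$.*

*(b) Fix $x<y$. At late times, while the agent follows a loop $L$, $\bar R_t$ cannot cross $[x,y]$ upward if $r(L)<x$, or downward if $r(L)>y$. If the agent eventually follows $L$ forever, then $\bar R_t\to r(L)$.*

*Proof.* Fix $\epsilon\in(0,1]$. Apply (B.3) to the reward, use Abel's inequality with weights $\beta_t$, and substitute in (B.6). On any late interval $[u,v)$ where $\bar R_t\ge g+3\epsilon$, this gives
$$\bar R_v\le\bar R_u-\epsilon\sum_{t=u}^{v-1}\beta_t+C\sum_{t=u}^{v-1}\beta_t\mathbf 1\{(S_t,A_t)\notin U\}+o(1),$$
where $o(1)$ vanishes as $u\to\infty$, uniformly in $v$. Since $\sum\beta_t=\infty$, every such interval ends, and $\bar R_t$ rises by only $o(1)$ during it. Single steps are also $o(1)$. This proves (a). For (b), use this inequality and its reverse with $U=L$. ∎

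The next lemma separates the noise from the iterates, in the manner of Tsitsiklis (1994).

**Lemma B.5.** *Suppose that $r(s,\pi(s))+P\psi(s,\pi(s))-\psi(s)\ge g$ for all $s$ in a set $\mathcal D$. For each $\epsilon\in(0,1]$ there are a time $T$ and numbers $x_t(s)$, for $t\ge T$ and $s\in\mathcal D$, within $\epsilon$ of $Q_t(s,\pi(s))-\psi(s)$, with the following property. The number $x_t(s)$ changes only when $(s,\pi(s))$ is taken, and then*
$$x_{t+1}(s)\ge(1-\alpha_t)x_t(s)+\alpha_t\big(g-\bar R_t+V_t(S_{t+1})-\psi(S_{t+1})\big).\tag{B.8}$$

Note that $V_t(s')-\psi(s')\ge x_t(s')-\epsilon$ for $s'\in\mathcal D$.

*Proof.* Let $w_t$ be $R_{t+1}+\psi(S_{t+1})$ minus its conditional mean. Fix $s$, and let $a_t\doteq\alpha_t\mathbf 1\{(S_t,A_t)=(s,\pi(s))\}$. Define $\omega_T=0$ and $\omega_{t+1}=(1-a_t)\omega_t+a_tw_t$. Then $x_t(s)\doteq Q_t(s,\pi(s))-\psi(s)-\omega_t$ satisfies (B.8), by substitution.

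For late $T$, (B.2) and Abel's inequality give
$$\Big|\sum_{t=u}^{v-1}a_tw_t\Big|\le\frac\epsilon2\Big(1+\sum_{t=u}^{v-1}a_t\Big)\qquad\text{for all }T\le u<v.$$
We have $\omega_v=\sum_{t=T}^{v-1}a_tw_t\Pi_t$, where $\Pi_t\doteq\prod_{t<j<v}(1-a_j)$. The weights $\Pi_t$ increase to $1$, so they are a convex combination of indicators of intervals $[u,v)$. Hence $|\omega_v|\le\frac\epsilon2(1+\sum_ta_t\Pi_t)\le\epsilon$. ∎

Finally, an updated entry is a convex combination of $V_t(S_t)$ and $R_{t+1}-\bar R_t+V_t(S_{t+1})$. Therefore
$$Q_{t+1}(S_t,A_t)\ge\min_sV_t(s)-K_0-1.\tag{B.9}$$

### B.3 Paths on Which the Table Is Unbounded Below

In Sections B.3–B.6 we assume conditions 2 and 3 of Theorem 1. They imply that $\eta_t=o(\alpha_t\log t)$, and so $c_t\to\infty$.

**Proposition B.1.** *If $\inf_t\min Q_t=-\infty$, then $\bar R_t\to r^*$.*

*Proof.* Lemma B.4(a), with $U$ the set of all pairs, gives $\limsup\bar R_t\le r^*$. By (6), $\limsup\tilde R_t\le r^*$ as well.

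Fix $\epsilon$. Apply Lemma B.5 with $\mathcal D=\mathcal S$, $\psi=h$, $g=r^*$, and $\pi$ attaining the maximum in (1). Let $m_t\doteq\min_{T\le j\le t}\min_sx_j(s)$. By (B.9), $\min Q_t\ge m_t-C$, so $m_t\to-\infty$. Call $u$ a *record* if $m_u<m_{u-1}$. There are infinitely many records.

Let $u$ be a late record. By (B.8), $\bar R_{u-1}>r^*-\epsilon$, and so
$$\Sigma_u=c_u(\bar R_u-\tilde R_u)\ge-2\epsilon c_u.$$
The entry just updated is at most $m_u+C$, which is negative. Lemma B.3(b) then forces $\max Q_u\le K_0$, and so $\Sigma_u\le m_u+C\le0$. Combining the two bounds gives $m_u\ge-2\epsilon c_u-C$.

Until the next record we therefore have $\Sigma_t-\Sigma_u\ge n(m_u-C)\ge-3n\epsilon c_u$. By Abel's inequality,
$$\bar R_t-\bar R_u=\sum_{j=u}^{t-1}\eta_j(\Sigma_{j+1}-\Sigma_j)\ge-3n\epsilon.$$
Hence $\liminf\bar R_t\ge r^*-(3n+1)\epsilon$, and $\epsilon$ was arbitrary. ∎

### B.4 Paths on Which the Table Is Bounded Below

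We first bound from below the probability of an unlucky run. The bound holds however the actions are chosen.

**Lemma B.6.** *Suppose that every loop in $U$ has rate at most $\rho$, and that those of rate $\rho$ are noisy. There is a constant $C_U$ such that, for every stopping time $u$ and all $\ell,D$ with $C_U\sqrt\ell\le D\le\ell/C_U$, the event*
$$\sum_{t=u}^{u+\ell-1}(R_{t+1}-\rho)\le-D+C_UN_{U^c}(u,u+\ell)\tag{B.10}$$
*has conditional probability at least $\exp(-C_UD^2/\ell)$, given the past at time $u<\infty$.*

*Proof.* By Lemma B.1(b), choose $\psi$ such that $\Delta\doteq\rho+\psi-r-P\psi\ge0$ on $U$. Let $w$ be $R+\psi(S')$ minus its conditional mean, and let $\sigma^2(s,a)$ be its variance. A loop on which $\Delta+\sigma^2$ vanishes has rate $\rho$ and is noiseless. So $\Delta+\sigma^2$ has stationary mean at least some $2k>0$ on all loops in $U$. By Lemma B.1(b) again, some $\psi'$ satisfies
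$$-(\Delta+\sigma^2)+P\psi'-\psi'\le-2k\quad\text{on }U.$$

For small $\theta>0$, replace $p$ during the window by the kernel $(1-\theta w)p$. Put $\phi=\psi+\theta\psi'$. Under the new kernel, the conditional mean of $R-\rho+\phi(S')-\phi(s)$ is
$$-\Delta-\theta\sigma^2+\theta(P\psi'-\psi')+O(\theta^2).$$
This is at most $-k\theta$ on $U$ and is bounded elsewhere. By Chebyshev's inequality, with probability at least $\frac12$ under the new kernel, the sum in (B.10) is at most $-k\theta\ell+C\sqrt\ell+CN_{U^c}(u,u+\ell)$. With $\theta=2D/(k\ell)$ and $C_U$ large, this implies (B.10).

Under the true kernel, the likelihood ratio has second moment at most $(1+C\theta^2)^\ell$. By the Cauchy–Schwarz inequality, the true probability is at least $\frac14e^{-C\theta^2\ell}$. Enlarging $C_U$ completes the proof. ∎

**Proposition B.2.** *Almost surely, if $\inf_t\min Q_t>-\infty$, then $\bar R_t$ converges to the rate of a noiseless loop.*

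*Proof.* Let $U$ be the set of pairs that receive infinite total step size. By Lemma B.4(a) and the boundedness of $\bar R_t$, $U$ contains a loop. Let $\rho$ be the largest rate of a loop in $U$. Then $\limsup\bar R_t\le\rho$.

Choose $K\ge\max(1,nK_0)$ with $\Sigma_t\ge-K$ for all $t$. Call $t$ *low* if $\Sigma_t\le K$. By Lemma B.3(b), the agent follows one loop during each run of times that are not low. Also $|Y_t|\le|\Sigma_t|+C$, so
$$\alpha_tX_t=\Sigma_t+O\big(\alpha_t(1+|\Sigma_t|)\big).\tag{B.11}$$

*Step 1: $\bar R_t\to\rho$.* Suppose that $\limsup\bar R_t<\rho$. Take a loop $L\subseteq U$ of rate $\rho$. Apply Lemma B.5 on its states, with $g=\rho$, $\psi$ a solution of its Poisson equation, and $\epsilon$ small. For some $\gamma>0$, each late update moves $x_t(s)$ toward a target of at least $\min x_t+\gamma$. So $\min x_t$ is eventually nondecreasing. It has no finite limit, because every pair of $L$ receives infinite step size. Thus the values on $L$ are eventually all positive, and the agent eventually follows $L$ forever. This contradicts Lemma B.4(b). Hence $\limsup\bar R_t=\rho$.

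By (6), $\tilde R_t-K\eta_t$ is nondecreasing and bounded, so $\tilde R_t$ has a limit $\rho'$. If there are finitely many low times, $\bar R_t$ converges by Lemma B.4(b). Otherwise, $\bar R_t=\tilde R_t+\eta_t\Sigma_t$ is always at least $\rho'-o(1)$ and equals $\rho'+o(1)$ at low times. For small $\gamma>0$, Lemma B.4(b) forbids a late upward crossing of $[\rho'+\gamma,\rho'+2\gamma]$ on a loop of rate at most $\rho'$. It forbids a downward crossing on any other loop. So late runs between low times stay below $\rho'+2\gamma$, and again $\bar R_t$ converges. Therefore both $\bar R_t$ and $\tilde R_t$ tend to $\rho$.

*Step 2: enlarging $K$.* Consider a run that starts after a late low time $u$, on a loop of rate less than $\rho$. By (B.7), (B.3), and Step 1, $X_t\le X_u+C\log u$ throughout the run. By (B.11), $\Sigma_t\le K+3$ there. Replace $K$ by an integer at least $K+3$, and redefine low times accordingly. Then *at late times, each run of times that are not low is spent on one loop of rate at least $\rho$.*

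From now on, suppose that all loops of rate $\rho$ in $U$ are noisy. We will reach a contradiction outside a null set. Define
$$e_t\doteq\rho-\bar R_t,\qquad E_t\doteq c_t(\rho-\tilde R_t)+K=c_te_t+\Sigma_t+K.$$
By (6), $\eta_tE_t$ decreases to $0$, and
$$e_t\le\eta_uE_u\ \text{ for }t\ge u,\qquad E_{t+1}-E_t=(c_{t+1}-c_t)e_{t+1}.\tag{B.12}$$

Let $\nu\doteq(\frac12-\lambda)/2$. Below, $u$ ranges over large powers of two. We have $\eta_uW_u=\sqrt{\beta_u\log u}\ge u^{-\lambda/2}$. If $\chi=1$, then (5) gives $\alpha_uc_u=o(W_u)$. Together with the definition of $U$, these yield
$$\chi\alpha_u+u^{\lambda-1}=o(\eta_uW_u),\qquad N_{U^c}(u,3u)=o(1/\alpha_u).\tag{B.13}$$

*Step 3: the table is rarely near its lower bound.* Let $\zeta\doteq\nu/(784C_U)$, and let $H$ be either $K$ or $W_u$. We claim that, for all large $u$,
$$E_u\le\zeta W_u^2/H\quad\Longrightarrow\quad\#\{t\in[u,2u):\Sigma_t\le H\}\le u^{\lambda+\nu}.\tag{B.14}$$
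Put
$$\theta\doteq\frac{\zeta\alpha_u\log u}{H},\qquad\ell\doteq\Big\lceil\frac{H}{\alpha_u\theta}\Big\rceil,\qquad D\doteq\frac{14H}{\alpha_u}.$$
Since $K\le H\le W_u$, we have $\zeta\eta_uW_u\le\theta\to0$ and $\ell=O(u^\lambda)$. Also $98\zeta\log u\le D^2/\ell\le196\zeta\log u$ and $D/\ell\to0$. By Lemma B.6, the event (B.10) has conditional probability at least $u^{-\nu/4}$ after any stopping time.

Let $t_1$ be the first time from $u$ on with $\Sigma_t\le H$, and let $t_{i+1}$ be the first such time from $t_i+\ell$ on. The probability that the first $\lceil u^{\nu/2}\rceil$ of these are all finite, and none is followed by (B.10), is at most $\exp(-u^{\nu/4})$. By the Borel–Cantelli lemma, this happens for only finitely many $u$. The argument applies to each fixed choice of $U$ and $K$, and there are countably many choices. So its conclusion holds almost surely for our random $U$ and $K$.

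Now assume the hypothesis of (B.14). By (B.12), $e_j\le\theta$ for $j\ge u$. Let $t\in[u,2u)$ satisfy $\Sigma_t\le H$. By (B.11), $X_t\le4H/\alpha_u$ and $X_{t+\ell}\ge-6H/\alpha_u$. By (B.7) and (B.13),
$$\sum_{j=t}^{t+\ell-1}(R_{j+1}-\rho)\ge X_{t+\ell}-X_t-2\theta\ell\ge-13H/\alpha_u.$$
Since $N_{U^c}(t,t+\ell)=o(1/\alpha_u)$, the event (B.10) does not follow $t$. Hence fewer than $\lceil u^{\nu/2}\rceil$ of the $t_i$ lie below $2u$. The count in (B.14) is then at most $\lceil u^{\nu/2}\rceil\ell\le u^{\lambda+\nu}$.

*Step 4: few low times imply slow growth of $E$.* Suppose that $[u,2u)$ has at most $u^{\lambda+\nu}$ low times. Apply (B.3) to each run between them, using Step 2 and $\epsilon=u^{(\lambda+\nu-1)/2}$. Then all partial sums of $\rho-R_{t+1}$ over $t\in(u,2u]$ are at most $Cu^{(1+\lambda+\nu)/2}\log u$. By (B.7), the same holds for the partial sums of $e_t-C\chi\alpha_t$.

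The weights $c_{t+1}-c_t$ are nonincreasing and at most $c_u/u\le W_uu^{\lambda/2-1}$. By (B.12) and Abel's inequality,
$$E_{2u}-E_u\le u^{-\nu}W_u+C\chi\sum_{t=u}^{2u-1}\alpha_t(c_{t+1}-c_t).\tag{B.15}$$
Let $\Omega_u$ be the sum of the right side over the powers of two below $u$. Conditions 2 and 3 of Theorem 1 give $\Omega_u=o(W_u)$.

*Step 5: $E_u=o(W_u)$.* If there are finitely many low times, this follows from (B.15). It also follows if $E_{u_0}\le\zeta W_{u_0}^2/(2K)$ for one sufficiently large power of two $u_0$. Indeed, (B.14) with $H=K$ and (B.15) then give $E_u\le E_{u_0}+\Omega_u\le\zeta W_u^2/K$ for all later $u$, by induction.

It remains to exclude the case in which there are infinitely many low times and $E_u>\zeta W_u^2/(2K)$ for all large $u$. Because $\eta_tE_t$ is nonincreasing, in this case
$$\eta_tE_t\ge8\gamma\alpha_t\log t\quad\text{for all late }t,\qquad\gamma\doteq\zeta/(32K).$$

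We show that $\Sigma_t$ is then bounded. If it is not, then for each $K'>K$ there are arbitrarily late times $i<j$ with $\Sigma_i\ge K'$, $\Sigma_j\le K$, and $K<\Sigma_t<K'$ in between. For $i<t<j$ we have $e_t\ge\eta_tE_t-\eta_t(K+K')$. So (B.7) gives
$$X_{t+1}-X_t\ge R_{t+1}-\rho+4\gamma\alpha_t\log t.$$
The increment at $t=i$ is bounded. Let $v=\min(j,2i)$. Apply (B.3) with $\epsilon=\gamma\alpha_i\log i$, using Step 2, and multiply by $\alpha_i$:
$$\alpha_iX_v\ge\alpha_iX_i+\gamma\alpha_i^2(v-i)\log i-C/\gamma.$$
Here $C$ does not depend on $K'$, and $\alpha_iX_i\ge K'/2$. If $v=j$, the left side is at most $4K$, which is impossible for large $K'$. If $v=2i<j$, the left side is at most $4K'$, which is impossible for late $i$ because $i\alpha_i^2\to\infty$.

So $\Sigma_t$ is bounded. By (6), $\rho-\tilde R_t=\sum_{j\ge t}(\eta_j-\eta_{j+1})\Sigma_{j+1}=O(\eta_t)$, and $E_t$ is bounded. This contradicts $E_u>\zeta W_u^2/(2K)$.

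*Step 6: the contradiction.* Apply (B.3) to $U$ with $\epsilon=u^{-1/2}$. Together with (B.7) and (B.13), it gives
$$-\sum_{t=u}^{2u-1}e_t\le C\sqrt u\log u+C\chi u\alpha_u=o(u\eta_uW_u).$$
Now $\eta_t(\Sigma_t+K)=\eta_tE_t-e_t$. By Step 5 and $\eta_t\ge\eta_u/2$, we get
$$\sum_{t=u}^{2u-1}(\Sigma_t+K)=o(uW_u).$$
The terms are nonnegative, so $\Sigma_t\le W_u$ for at least $u/2$ of these times. But by Step 5, (B.14) applies with $H=W_u$ and allows at most $u^{\lambda+\nu}\le\sqrt u$ such times.

Therefore some loop of rate $\rho$ is noiseless. ∎

### B.5 Proof of Theorem 1

By the Noise Assumption, every noiseless loop has rate $r^*$. Propositions B.1 and B.2 therefore give $\bar R_t\to r^*$ almost surely. Summing (B.7) gives $\sum_{t<T}(R_{t+1}-\bar R_t)=o(T)$, so the average reward also tends to $r^*$.

Suppose now that all loops are noisy. By Proposition B.2, the table is almost surely unbounded below. Assume that a pair $(s_0,a_0)$ is taken only finitely often. Then $V_t(s_0)$ is bounded below.

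By communication, some deterministic policy $\pi$ reaches $s_0$ from each state $s$ in finite expected time $\phi(s)$. Apply Lemma B.5 with $\mathcal D=\mathcal S\setminus\{s_0\}$, $g=K_0+1$, $\psi=-g\phi$, and $\epsilon=1$. By (B.8) and induction, $x_t(s)$ never falls below the smaller of $\min x_T$ and $\inf_tV_t(s_0)$. So $V_t$ is bounded below, and by (B.9) so is the table. This is a contradiction. ∎

### B.6 Proof of Theorem 2

Let $q_t$ be the largest value of an action other than $A_t$ at $S_t$. Call $t$ a *demotion* if $Q_{t+1}(S_t,A_t)\le q_t$, and call the difference its *depth*. The quantity $\Sigma_t-\sum_sV_t(s)$ falls by the depth at each demotion and is otherwise unchanged. By Lemma B.3(a), the total depth up to time $T$ is $O(c_T)$.

Let $d_t\doteq\sqrt{\alpha_tc_t/t}$, which is nonincreasing. The demotions $t\le T$ of depth at least $d_t$ number $O(c_T/d_T)=O(\sqrt{T/\beta_T})$.

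Given the past and $S_{t+1}$, the new value is $\alpha_tR_{t+1}$ plus a known number. So a demotion of depth below $d_t$ has conditional probability at most $Cd_t/\alpha_t=C/\sqrt{t\beta_t}$. By Lévy's extension of the Borel–Cantelli lemma (Williams 1991, Section 12.15), the number of events in an adapted sequence is almost surely of order at most one plus the sum of their conditional probabilities. Hence these demotions also number $O(\sqrt{T/\beta_T})$.

On a late interval without demotions, the agent repeats its action whenever it returns to a state. So it follows one deterministic policy. It spends $O(\log T)$ steps in that policy's transient states, by (B.3) with $f=1$, $g=0$, $\epsilon=\frac12$, and $U$ the transient pairs. It then follows a loop $L$. If $r(L)<r^*$, then (B.7), (B.3), and $\bar R_t\to r^*$ show that $X_t$ falls at a fixed linear rate, up to $O(\log T)$. Since $X_t=O(1/\beta_T)$, this lasts $O(1/\beta_T)$ steps.

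Thus all but $O(\sqrt T\beta_T^{-3/2})$ of the first $T$ steps are taken on optimal loops. By (1), $\Delta\doteq r^*+h-r-Ph$ is nonnegative. Its stationary mean on a loop is $r^*-r(L)$, so it vanishes on optimal loops. The regret is $\sum_{t<T}\Delta(S_t,A_t)$, plus a bounded term, plus a martingale with bounded increments. The martingale is almost surely $O(\sqrt{T\log T})$, which is of smaller order. ∎

### B.7 Proof of Theorem 3

(a) Let $\psi$ be as in the definition of a noiseless loop. Start on $L$ with $\bar R_0=r(L)$, with $Q_0(s,a)=\psi(s)$ on $L$, and with all other entries below $\min\psi$. Every TD error is then zero, and the estimates never change.

(b) First run the algorithm from $Q_0=0$ and $\bar R_0=0$ in the MDP whose only pairs are those of $L$. Sections B.1 and B.2 apply, with $\chi=0$. By Lemmas B.2 and B.3, the span of $Q_t$ is bounded. Hence (B.11) holds and $\Sigma_{t+1}-\Sigma_t\to0$.

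Let $e_t\doteq r(L)-\bar R_t$ and $E_t\doteq c_te_t+\Sigma_t$. By (B.7) and (B.3), the partial sums of $e_t$ over $(u,2u]$ are $O(\sqrt u\log u)$. By (6) and Abel's inequality, $E_t$ moves by $O(c_uu^{-1/2}\log u)$ on this interval. This is summable over powers of two, so $|E_t|\le K$ for some finite $K$.

Consider a late interval $[u,v)$ on which $\Sigma_t\le-K-8$. There $e_t\ge8\eta_t$, so (B.7) gives $X_{t+1}-X_t\ge R_{t+1}-r(L)+4\eta_t$. Apply (B.3) with $\epsilon=\min(\eta_u,1)$. For $u\le t\le\min(v,2u)$,
$$\alpha_uX_t\ge\alpha_uX_u+\beta_u(t-u)-C(1+W_u^2).$$
The last term is bounded, $\alpha_uX_u=O(u^\lambda)$, and $u\beta_u\ge u^{1-\lambda}$. Since $X_t<0$ on the interval, we must have $v\le2u$. Thus every maximal interval of this kind is finite, and the late ones begin with $\Sigma_u=-K-8-o(1)$. The display and (B.11) then show that $\Sigma_t$ is bounded below. Because the span is bounded, so is every entry.

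Choose $B$ such that all entries stay above $-B$ forever with probability at least $1-\epsilon$. In the full MDP, start on $L$ with $\bar R_0=0$, with $Q_0=0$ on $L$, and with $Q_0=-B$ elsewhere. On that event the two runs coincide, and the agent never leaves $L$. ∎
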